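\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reshape}{Reshape}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Stateless Acceleration by Coarse-Grained\\ Low-Rank Projection of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank gradient projection (LoRP) saves memory by storing only a random sketch of the gradient. Wang et al.\ proposed to reshape the gradient first, and asked which \emph{projection granularity} makes the best use of a fixed memory budget. All granularities give the same variance up to a factor of two. We show that they nevertheless give different \emph{exponents} in the iteration complexity of SGD with tuned stepsizes on convex quadratics. With $d$ parameters, rank $r$ and accuracy $\eps$, there is a threshold at $r\asymp d/\log(1/\eps)$. Above it, stepsizes alone give complexity $\eps^{-1/2-o(1)}$. This is Nesterov's exponent, reached with no optimizer state and with a vanishing fraction of each gradient. Below it, when the stored fraction is small, every stepsize rule needs $\eps^{-1+o(1)}$ iterations. We determine the deviation of the exponent from $1$, up to absolute constants, for every budget and granularity. At one and the same budget, the coarsest projection can thus be almost quadratically faster than the row-wise projection and all finer ones. Finally, for ranks $r\ge\log(1/\eps)$, no optimizer that works inside the sampled subspaces has a lower memory threshold than coarse-grained SGD, even with unlimited state and unlimited inner steps.
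\end{abstract}

\section{Introduction}
When a large model is trained with Adam, the gradient and the two moment buffers each take as much memory as the weights. Low-rank adapters \cite{lora} reduce this cost by restricting the update. Low-rank gradient projection (LoRP) \cite{flora,galore} instead replaces the gradient $G\in\RR^{n\times m}$ by a sketch $GP$, where $P$ has $r$ columns.

Wang et al.\ \cite{vlorp} added a second design parameter. Their framework, VLoRP, reshapes $G$ into a matrix $\tilde G$ with $nc$ rows of length $m/c$ and projects each row. Under SGD the update is
\begin{equation}\label{eq:sgd}
W_{t+1}=W_t-\eta_t\Reshape\bigl(\tilde G_tP_tP_t^\top,[n,m]\bigr),
\end{equation}
where the matrices $P_t\in\RR^{(m/c)\times r}$ have independent $\mathcal N(0,1/r)$ entries. A larger granularity factor $c$ means a finer projection. Configurations with the same memory budget $\cM=cr$ store the same fraction $\cM/m$ of the gradient, and Wang et al.\ asked which of them is best. Their analysis does not separate them. The relative variance is $(m+c)/\cM$, and a constant stepsize gives an $O(1/T)$ rate for every $c$.

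Our starting point is that the variance measures how much noise a projection creates, but not where the noise goes. A projection spreads the noise of a row evenly over that row. A long step is harmful when much of this noise falls on Hessian eigenvalues at the scale that the step targets. One row has only enough eigenvalues to crowd a few scales, whereas many rows can crowd all of them. This suggests that coarse projections leave room for long steps that fine projections do not.

We turn this idea into matching upper and lower bounds for convex quadratics. Let $d=nm$, and let $T^*(\eps)$ be the worst-case number of iterations of \eqref{eq:sgd} needed for accuracy $\eps$ under the best stepsizes.

Our main contributions are as follows.
(i) We prove that $T^*(\eps)\le e^{C_\delta d/r}\eps^{-1/2-\delta}$ for every $\delta>0$. At the coarsest granularity $d/r=m/\cM$, so any fixed memory fraction permits nearly full acceleration, in every dimension.
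(ii) We prove that, up to a factor $O((m/\cM)^2)$,
\begin{equation}\label{eq:law}
T^*(\eps)=\eps^{-1+\Theta(\sqrt\alpha)}
\quad\text{whenever}\quad
\alpha:=\frac{\cM}{m}\Bigl(1+\frac{\ln(1/\eps)}{nc}\Bigr)\le1 .
\end{equation}
Together with (i), this locates the threshold for acceleration at $r\asymp d/\ln(1/\eps)$.
(iii) We prove a lower bound for every optimizer that works inside the sampled subspaces. It covers subspace momentum, subspace Adam and exact subspace minimization, with any resampling gap.

\section{Background}
\textbf{Low-Rank Gradient Projection (LoRP)} \quad
Flora \cite{flora} uses random projections, and GaLore \cite{galore} uses leading singular vectors. Convergence guarantees for such methods, for example \cite{golore,snsm}, have the usual unaccelerated form. The coarsest configuration, $nc=1$, is the forward gradient estimator \cite{baydin} with $r$ directions, whose finite-difference version underlies MeZO \cite{mezo}. Such estimators can be accelerated by Nesterov's technique \cite{ns,omiya}. That technique keeps a second vector of dimension $d$, which is the storage that LoRP is meant to avoid.

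\textbf{Acceleration by Stepsizes} \quad
With exact gradients, Chebyshev stepsizes solve convex quadratics in $O(\eps^{-1/2})$ iterations \cite{young}, which is optimal among first-order methods in high dimension \cite{ny}. Ordering them recursively keeps the amplification of errors polynomial \cite{lf,agz}. This tolerates small perturbations. In \eqref{eq:sgd}, however, the error is larger than the gradient itself at every step.

Further related work is in Appendix~\ref{app:related}, and the notation is collected in Appendix~\ref{app:notation}.

\section{Exploring Acceleration across Granularities}\label{sec:main}
Section~\ref{sec:noise} describes how the projection noise is distributed over the spectrum. Section~\ref{sec:coarse} gives the accelerated rate for coarse projections. Section~\ref{sec:law} gives two-sided bounds for all granularities. The schedules are in Appendix~\ref{app:alg} and the proofs are in Appendix~\ref{app:proofs}.

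Throughout, $0<\eps\le1/32$, $\cM\le m$, and
\[
N=nc,\qquad b=\frac mc,\qquad \rho=\frac m\cM=\frac br,\qquad D=\frac dr=N\rho,\qquad \Lambda=\ln\frac1\eps .
\]
The index in \eqref{eq:law} is then $\alpha=1/\rho+\Lambda/D$.

A \emph{task} consists of an $L$-smooth convex quadratic $\cL$ that is bounded below and a starting point $W_0$. Let $W^*$ be the minimizer nearest to $W_0$. A method \emph{solves} the task in $T$ steps if
\[
\EE\,\cL(W_T)-\cL(W^*)\le\eps L\|W_0-W^*\|^2 .
\]
A \emph{schedule} is a finite deterministic list of stepsizes. We define $T^*(\eps)$ as the least $T$ such that every task is solved by \eqref{eq:sgd} under some schedule of length at most $T$. The schedule may be tuned to the task.

We normalize $L=1$ and $\cL(W^*)=0$. Let $x\in\RR^d$ list the $N$ rows of the reshaped matrix $W-W^*$. Then $\cL=\frac12x^\top Hx$ with $0\preceq H\preceq I$, and \eqref{eq:sgd} reads
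\[
x_{t+1}=x_t-\eta_t\,(I_N\otimes P_tP_t^\top)Hx_t .
\]

\subsection{Understanding Projection Noise through the Spectrum}\label{sec:noise}
For a $d\times d$ matrix $A$ with $b\times b$ blocks $A_{ij}$, let $\tr_2A=(\tr A_{ij})_{i,j\le N}$ be its partial trace. For a bounded function $w\ge0$ on $[0,1]$, define its \emph{load} by
\[
\sigma(w)=\frac2r\,\|\tr_2w(H)\|_{\rm op}.
\]

\begin{proposition}\label{prop:step}
The load is monotone, subadditive and positively homogeneous, and
\begin{equation}\label{eq:load}
\sigma(w)\le2\rho\sup w,\qquad \sigma(w)\le\frac2r\tr w(H).
\end{equation}
One step of size $\eta$ satisfies $\EE[x_{t+1}^\top w(H)x_{t+1}\mid x_t]\le x_t^\top(\Phi_\eta w)(H)\,x_t$, where
\[
(\Phi_\eta w)(\lambda)=(1-\eta\lambda)^2w(\lambda)+\eta^2\lambda^2\sigma(w).
\]
\end{proposition}

Apply \eqref{eq:load} to the indicators of the dyadic windows $(2^{-k-1},2^{-k}]$.

\begin{observation}
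\emph{Each window has load at most $2\rho$, at every granularity. The loads of all windows add up to at most $2D=2N\rho$, which is proportional to the number of rows.}
\end{observation}

About $\Lambda$ windows matter at accuracy $\eps$. If $D\ll\Lambda$, most of them carry almost no load, although the total noise is large.

\subsection{Benefits of Coarser Projection Granularity}\label{sec:coarse}

\begin{theorem}\label{thm:full}
For every $\delta>0$ there is a constant $C_\delta$ such that, in every configuration,
\[
T^*(\eps)\le e^{C_\delta D}\,\eps^{-1/2-\delta}.
\]
The schedule can be taken from a list of at most $e^{C_\delta D}\eps^{-\delta}$ schedules, all obeying this length bound. The list depends only on $\delta,\eps,L,\rho$ and $D$. If $\cL$ is strongly convex with condition number $\kappa$, then some schedule of length at most $e^{C_\delta D}\kappa^{1/2+\delta}$ halves $\EE\|W-W^*\|^2$ from every starting point.
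\end{theorem}

A sweep over the whole list, restarting from $W_0$ each time, costs at most $e^{2C_\delta D}\eps^{-1/2-2\delta}$ iterations. The spectrum therefore need not be known.

The schedule is built one scale at a time. At a lightly loaded scale it takes Chebyshev steps, separated by copies of the schedule for the previous scale. At a heavily loaded scale it only repeats the previous schedule. The difficulty is that removing noise creates new noise, and this feedback runs through all scales. We control it by placing less noisy sub-schedules at both ends of every schedule. The feedback at a scale then depends only on the load near that scale. As a result the overhead is singly exponential in $D$, which is what makes the threshold below tight.

\subsection{Theoretical Guarantee for All Granularities}\label{sec:law}

\begin{theorem}\label{thm:law}
There is an absolute constant $C$ such that, in every configuration,
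\[
\tfrac1{32}\,\eps^{-1+C\sqrt\alpha}\;\le\;T^*(\eps)\;\le\;C\rho^2\,\eps^{-1+\min\{1,\sqrt\alpha\}/C}.
\]
The lower bound also holds when $\eta_t$ is an arbitrary function of the task and of $P_0,\dots,P_{t-1}$.
\end{theorem}

At a fixed budget and for $\alpha\le 1$, the gain in the exponent thus decays like $c^{-1/2}$ until there are about $\Lambda$ rows, and then levels off. The two theorems immediately give the threshold.

\begin{corollary}\label{cor:threshold}
Consider a sequence of configurations with $\eps\to0$, $\rho\to\infty$ and $\rho=\eps^{-o(1)}$.
\begin{enumerate}
\item If $r\Lambda/d\to\infty$, then $T^*(\eps)\le\eps^{-1/2-o(1)}$.
\item If $r\Lambda/d\to0$, then $T^*(\eps)=\eps^{-1+o(1)}$.
\end{enumerate}
\end{corollary}

For example, let $n\ge\Lambda$ and store a fraction of about $\Lambda^{-1/2}$ of the gradient. The coarsest projection, $c=1/n$, falls under the first case. The row-wise projection and all finer ones, $c\ge1$, fall under the second.

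A separation also holds at every fixed budget, with an explicit exponent.

\begin{proposition}\label{prop:explicit}
Let $\omega=(m+c)/\cM$ and $a=\bigl(1+\frac2\pi\arcsin\frac1{\sqrt{1+\omega}}\bigr)^{-1}$. If $N\ge\Lambda/\eps$, then $T^*(\eps)\ge\frac1{48}\eps^{-a}$.
\end{proposition}

Here $a\ge2/3$ for every budget, and $a\ge0.86$ when $m/\cM=16$. At the same budget and in the same dimension, the coarsest projection needs only $O_{\delta,\rho}(\eps^{-1/2-\delta})$ iterations.

\section{Adaptive Optimization in the Subspace}\label{sec:subspace}
We now ask whether a better optimizer can accelerate with less memory than coarse-grained SGD.

\textbf{Subspace Optimizers} \quad
A \emph{subspace optimizer} works in phases. In phase $t$ a fresh Gaussian matrix $P_t$ is drawn, and the optimizer receives the entire restricted loss
\[
Z\mapsto\cL\bigl(W_t+\Reshape(ZP_t^\top,[n,m])\bigr),\qquad Z\in\RR^{N\times r}.
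\]
It chooses $Z_t$ and sets $W_{t+1}=W_t+\Reshape(Z_tP_t^\top,[n,m])$. The choice may use the task, all earlier phases and private randomness. It may depend on $P_t$ only through the restricted loss.

The projected gradient $\tilde GP_t$ is the gradient of the restricted loss. The model therefore contains the Subspace Scheme of \cite{vlorp} with any resampling gap, and any other inner solver.

\textbf{Convergence Analysis} \quad
The next bound counts only phases. All work inside a phase is free.

\begin{theorem}\label{thm:subspace}
Let $\alpha'=\Lambda(r+\Lambda)/b$. There is an absolute constant $C$ such that, in every configuration, some task requires at least $\frac1{32}\eps^{-1+C\sqrt{\alpha'}}$ phases from every subspace optimizer.
\end{theorem}

If $r\ge\Lambda$, then $\alpha'\le2\Lambda/\rho$. The sketch has $d/\rho$ entries, so for such ranks the critical sketch size is $d/\ln(1/\eps)$. With asymptotically fewer entries, no granularity and no subspace optimizer improves on $\eps^{-1+o(1)}$. With asymptotically more, plain SGD at the coarsest granularity achieves $\eps^{-1/2-o(1)}$.

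\section{Conclusion}
On convex quadratics, granularity decides how much acceleration SGD can obtain from a memory budget, and coarser projections obtain more. Full acceleration becomes possible at rank $d/\ln(1/\eps)$, and above this rank it needs no optimizer state.

The results concern exact gradients and iteration counts. Coarse projections cost more arithmetic per iteration, and our constants are far too large for the schedules to be practical. The lower bounds do not cover optimizers that use the entries of $P_t$ directly, such as ProjFactor \cite{vlorp} or momentum transfer between subspaces \cite{flora}. In particular, they do not conflict with the experiments of \cite{vlorp}, which favor fine projections under Adam-type scaling over a few hundred steps. Whether Theorem~\ref{thm:full} has an analogue for general smooth convex losses is left open.

\section*{Impact Statement}
This work is theoretical. It identifies when memory-saving training methods must lose speed, and we see no direct societal risk in it.

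\appendix
\section{Notations}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$c,\ r,\ \cM=cr$ & granularity factor, rank, memory budget\\
$N,\ b,\ d=Nb$ & number of reshaped rows, their length, number of parameters\\
$\rho=b/r,\ D=d/r$ & compression ratio, parameters per unit of rank\\
$\eps,\ \Lambda$ & accuracy and $\ln(1/\eps)$\\
$\sigma,\ \Phi_\eta$ & load and one-step map of Proposition~\ref{prop:step}\\
$S,\ \beta$ & scale and noise level of a schedule (Definition~\ref{def:block})\\
$\mathsf C_k$ & Chebyshev polynomial, $\mathsf C_k(\cos\varphi)=\cos k\varphi$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds (Appendices~\ref{app:alg} and \ref{app:blocks}--\ref{app:lawupper}) and the lower bounds (Appendices~\ref{app:lawlower}--\ref{app:subspace}) use their other letters independently. The value of $C$ may change from line to line.

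\section{Construction of the Schedules}\label{app:alg}
Fix $\theta\in(0,1/16]$ and an even integer $J$ that is sufficiently large in terms of $\theta$. Put
\[
K=4^J,\qquad \ell=K^{1/4},\qquad \Gamma=K^{2\theta},\qquad R=40J.
\]
Every schedule carries a label $(S,\beta)$. Informally, it damps the eigenvalues above $1/S$ and creates noise of relative size $\beta$. There are three constructions.

\medskip\noindent\textbf{Base}$(S,\beta)$, for $S\le1$. \quad
Take $k=\lceil8\rho+512/\beta\rceil$ steps of size $2S/k$.

\medskip\noindent\textbf{Repeat}$(S,\beta,\tau)$, for $0\le\tau\le\min\{1,\sqrt\beta\}$. \quad
Put $S_-=S/(K+\tau/2)$ and concatenate $K$ sub-schedules. The first $\ell$ and the last $\ell$ have label $(S_-,\beta/\Gamma)$. The others have label $(S_-,\beta\ell/\Gamma)$. If $\tau>0$, insert one step of size $\tau S_-$ in the middle.

\medskip\noindent\textbf{Cheb}$(S,\beta)$. \quad
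Put $S_-=S/K$. Write $\mathsf C_{2^j}(1-y)=\prod_h(1-hy)$, with the $2^j$ numbers $h$ ordered as in Lemma~\ref{lem:cheb}. \emph{Group $j$} consists of $R$ copies of the list of steps $hS_-$. The first half of the schedule consists of groups $0,\dots,J-1$, and the second half is its mirror image. Finally, insert a run of $R$ sub-schedules with label $(S_-,\beta/\Gamma)$ before the first step, between any two consecutive steps, and after the last step.

\section{Proof of Theorems}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:step}}
The partial trace is linear, preserves positive semidefiniteness and the trace, and sends $I_d$ to $bI_N$. This gives all the stated properties of $\sigma$.

Let $A=w(H)$, let $g=Hx_t$ have rows $g_1,\dots,g_N$, and let $\xi=(I_N\otimes(P_tP_t^\top-I))g$. Then $x_{t+1}=(I-\eta H)x_t-\eta\xi$ and $\EE\xi=0$. A standard Gaussian vector $p\in\RR^b$ satisfies $\EE[pp^\top Bpp^\top]=B+B^\top+(\tr B)I$ for every matrix $B$. Hence
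\[
\EE\,\xi^\top A\xi=\frac1r\sum_{i,j}(\tr A_{ij})\,g_i^\top g_j+\frac1r\sum_{i,j}g_i^\top A_{ij}^\top g_j .
\]
Take an independent copy $p'$ of $p$, and put $z=(I\otimes pp'^\top)g$ and $z'=(I\otimes p'p^\top)g$. The first sum equals $\EE z^\top Az=\EE z'^\top Az'$, and the second equals $\EE z^\top Az'$. By Cauchy--Schwarz, the second is at most the first. The first is $g^\top(\tr_2A\otimes I_b)g$. Thus $\EE\,\xi^\top A\xi\le\sigma(w)\|Hx_t\|^2$, as required. \qed

\subsection{Blocks and Their Composition}\label{app:blocks}
For a schedule $B=(\eta_1,\dots,\eta_T)$ put $\Phi_B=\Phi_{\eta_1}\circ\dots\circ\Phi_{\eta_T}$. By Proposition~\ref{prop:step},
\[
\EE\,x_T^\top w(H)x_T\le x_0^\top(\Phi_Bw)(H)\,x_0 .
\]
For $y\ge0$ define
\[
q(y)=(1+y)^{-4},\qquad v(y)=(1+y)^{-2-\theta},\qquad u(y)=y^2v(y).
\]
Write $q_S(\lambda)=q(S\lambda)$, and likewise $v_S$ and $u_S$. We have $q\le v\le1$ and $u\le1$. For $k\ge1$ we have $v(y)^k\le v(ky)$ and $v(y)\le k^{2+\theta}v(ky)$.

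\begin{definition}\label{def:block}
A schedule $B$ is an \emph{$(S,\beta)$-block} if $\Phi_Bw\le q_Sw+\beta u_S\,\sigma(v_Sw)$ on $[0,1]$ for all bounded $w\ge0$. Its \emph{cost} is one plus its length.
\end{definition}

An $(S,\beta)$-block is also an $(S,\beta')$-block for every $\beta'\ge\beta$. For an $(S,1/(8\rho))$-block, the choices $w(\lambda)=\lambda$ and $w=1$ together with \eqref{eq:load} give
\begin{equation}\label{eq:use}
\EE\,\cL(W_T)\le\frac{\|x_0\|^2}S,
\qquad\text{and}\qquad
\EE\|x_T\|^2\le\Bigl(\frac1{16}+\frac14\Bigr)\|x_0\|^2\ \text{ if }H\succeq I/S .
\end{equation}
It therefore suffices to build short blocks with $S=1/\eps$ or $S=\kappa$.

Let $\nu(S)=\sigma(u_S)$ be the load near scale $S$, and let $I(S)=\int_0^S\nu(t)\,dt/t$. We have $k^{-\theta}u(y)\le u(ky)\le k^2u(y)$ for $k\ge1$, and $\int_0^\infty u(y)\,dy/y\le1/\theta$. With \eqref{eq:load}, these facts give
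\begin{equation}\label{eq:nu}
\nu(S)\le2\rho,\qquad \nu(S/k)\le k^\theta\nu(S),\qquad \nu(S)\le6\bigl(I(S)-I(S/2)\bigr),\qquad I(\infty)\le\frac{2D}\theta .
\end{equation}

Now consider a concatenation of $Q$ \emph{items}, each of which is a block or a single step. Assume that it begins and ends with a block and that no two single steps are adjacent. Fix $S_-\le S$, put $y=S_-\lambda$, and attach data to item $i$ as follows:
\begin{itemize}
\item an $(S_-,\beta_i)$-block has $q_i=q(y)$ and $v_i=v(y)$;
\item a step of size $h_iS_-$ has $q_i=(1-h_iy)^2$, $v_i=1$ and $\beta_i=h_i^2$.
\end{itemize}
Let $q_{<i}$, $q_{>i}$ and $q_{(i,j)}$ be the products of the $q_l$ over $l<i$, $l>i$ and $i<l<j$. Put
\[
a_i=\sup_{y\ge0}\frac{q_{<i}\,v_i}{v(yS/S_-)},\qquad a_i'=\sup_{y\ge0}\frac{v_i\,q_{>i}}{v(yS/S_-)},\qquad \bar\beta=\max_i\beta_i .
\]

\begin{lemma}\label{lem:compose}
There is a constant $C$, depending only on upper bounds for $Q$, the $h_i$ and $S/S_-$, such that $a_i,a_i'\le C$ and the following holds. If $\prod_iq_i\le q_S$ and $\bar\beta\nu(S_-)\le1$, then the concatenation is an $(S,\beta)$-block with
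\begin{equation}\label{eq:compose}
\beta=\Bigl(\frac{S_-}S\Bigr)^2\sum_i\beta_ia_ia_i'+C\bar\beta^2\nu(S_-).
\end{equation}
\end{lemma}

\begin{proof}
Item $i$ maps $w$ to at most $q_iw+\beta_iy^2v_i\,\sigma(v_iw)$. Compose these bounds, using that $\sigma$ is monotone, subadditive and homogeneous. The result is at most $(\prod_iq_i)w$ plus, for each nonempty set $i_1<\dots<i_k$, the term
\begin{equation}\label{eq:path}
\beta_{i_1}\cdots\beta_{i_k}\cdot y^2q_{<i_1}v_{i_1}\cdot\prod_{l<k}\sigma\bigl(y^2v_{i_l}q_{(i_l,i_{l+1})}v_{i_{l+1}}\bigr)\cdot\sigma\bigl(v_{i_k}q_{>i_k}w\bigr).
\end{equation}

We claim that $q_{<i}v_i$, $v_iq_{>i}$ and $v_iq_{(i,j)}v_j$ are all at most $Cv(y)$. In the first and third products, pair each factor $(1-h_ly)^2$ with the factor of the block that follows that step. Each pair is bounded by a constant. The first block of the product remains unpaired and contributes at most $v(y)$. The second product is symmetric to the first. This proves the claim, and hence $a_i,a_i'\le C$.

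It follows that \eqref{eq:path} is at most
\[
\beta_{i_1}\cdots\beta_{i_k}\,(S_-/S)^2\,a_{i_1}a'_{i_k}\,\bigl(C\nu(S_-)\bigr)^{k-1}\,u_S\,\sigma(v_Sw).
\]
The sets with $k=1$ give the first term of \eqref{eq:compose}. There are at most $2^Q$ other sets, and since $\bar\beta\nu(S_-)\le1$ they give the second term.
\end{proof}

The next lemma uses the recursive ordering of \cite{lf,agz}. We prove the form that we need.

\begin{lemma}\label{lem:cheb}
Let $0\le y\le1$.
\begin{enumerate}
\item In $\mathsf C_{2^j}(1-y)=\prod_h(1-hy)$, every $h$ lies in $(0,2\cdot4^j]$. The factors can be ordered so that every initial or final partial product has absolute value at most $4\cdot7^j$. If $y\le4^{-j}$, it has absolute value at most $1$.
\item For $j\ge1$, the product $U_j=\prod_{k<j}\mathsf C_{2^k}(1-y)$ satisfies $U_j^2\le(1+4^{j-1}y)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $h$ equals $1/(1-\cos\varphi)$ for some $\varphi\in[\pi/2^{j+1},\pi)$. Since $1-\cos\varphi\ge2\varphi^2/\pi^2$, we get $h\le2\cdot4^j$. So $|1-hy|\le1$ when $y\le4^{-j}$.

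For $\varphi\in(0,\pi)$ let $F_{k,\varphi}=(\mathsf C_k-\cos\varphi)/(1-\cos\varphi)$. Its supremum norm on $[-1,1]$ is $\max\{1,\cot^2(\varphi/2)\}$, and
\[
F_{2k,\varphi}=F_{k,\varphi/2}\,F_{k,\pi-\varphi/2}.
\]
Starting from $\mathsf C_{2^j}=F_{2^j,\pi/2}$, this identity gives a binary tree whose leaves are the linear factors. Order the leaves from left to right. The product of the leaves before, or after, a given leaf is a product of siblings of nodes on the path to that leaf.

Let $\varphi_0=\pi/2,\varphi_1,\dots,\varphi_j$ be the angles on this path. If $\varphi_{l+1}=\varphi_l/2$, the sibling has norm $1$. Otherwise $\varphi_{l+1}\ge\pi/2$, and the sibling has norm $\cot^2(\varphi_l/4)\le16/\varphi_l^2$. In both cases the norm lies between $1$ and $7(\varphi_{l+1}/\varphi_l)^2$. The product of the upper bounds telescopes to at most $4\cdot7^j$.

(2) Let $\cos\varphi=1-y$. Then $\sin^2\varphi\ge y$ and $\sin(2^j\varphi)=2^jU_j\sin\varphi$. Therefore
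\[
U_{j+1}^2=U_j^2\bigl(1-4^jU_j^2\sin^2\varphi\bigr)\le\frac{U_j^2}{1+4^jU_j^2y}\le\frac1{1+4^jy},
\]
where the last step uses $U_j^2\le1$.
\end{proof}

\begin{lemma}\label{lem:three}
There are constants $\nu_0\in(0,1]$ and $\beta_{\rm ch}\ge1$, depending only on $\theta$, with the following properties. In (2) and (3), the sub-schedules are assumed to be blocks with the prescribed labels.
\begin{enumerate}
\item $\mathrm{Base}(S,\beta)$ is an $(S,\beta)$-block of cost at most $10\rho+512/\beta$.
\item If $\beta\nu(S)\le\nu_0$, then $\mathrm{Repeat}(S,\beta,\tau)$ is an $(S,\beta)$-block.
\item If $\beta\nu(S)\le\nu_0$ and $\beta\ge\beta_{\rm ch}$, then $\mathrm{Cheb}(S,\beta)$ is an $(S,\beta)$-block. It has at most $K^{1/2+\theta}$ sub-schedules.
\end{enumerate}
In (2) and (3), the cost is at most the total cost of the sub-schedules.
\end{lemma}

\begin{proof}
The last assertion holds because there are fewer single steps than sub-schedules.

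(1) Let $\eta=2S/k$. Then $(1-\eta\lambda)^{2k}\le e^{-4S\lambda}\le q_S$. Expand as in \eqref{eq:path}, and use $|1-\eta\lambda|\le1$ and $\sigma(1)=2\rho$. Since $2\rho k\eta^2\le1$, the noise terms add up to at most
\[
\sum_{l\ge1}\binom kl\eta^{2l}(2\rho)^{l-1}\lambda^2\sigma(w)\le2k\eta^2\lambda^2\sigma(w)=\frac8k(S\lambda)^2\sigma(w).
\]
As $v_S\ge1/8$ on $[0,1]$, this is at most $(512/k)\,u_S\,\sigma(v_Sw)$.

In (2) and (3) we apply Lemma~\ref{lem:compose}. We will take $\beta_{\rm ch}\ge K^2$, so that $\bar\beta\le K\beta$ in both cases. Also $\nu(S_-)\le K\nu(S)$ by \eqref{eq:nu}. For small enough $\nu_0$, it follows that $\bar\beta\nu(S_-)\le1$ and that the second term of \eqref{eq:compose} is at most $\beta/3$. It remains to check that $\prod_iq_i\le q_S$ and that the first term is at most $2\beta/3$.

(2) Let $K'=K+\tau/2$. If $\tau y\le1$, then $(1-\tau y)^2\le(1+\tau y/2)^{-4}$, so $\prod_iq_i\le q(K'y)$. If $\tau y>1$, then $y>1$, and $\prod_iq_i\le(1+y)^{2-4K}\le q(K'y)$ for large $K$.

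Consider the $i$-th block from the left, where $i\le K/2$. Its left product is $q_{<i}v_i\le v(iy)$, so $a_i\le(K'/i)^{2+\theta}$. Since $(1-\tau y)^2q(y)\le1$, its right product is at most $v(Ky/2)$, so $a_i'\le27$. The right half is symmetric. For the middle step, both suprema are at most $27$. The first term of \eqref{eq:compose} is therefore at most
\[
54K'^{\theta}\Bigl(\frac\beta\Gamma\sum_{i\le\ell}i^{-2}+\frac{\beta\ell}\Gamma\sum_{i>\ell}i^{-2}\Bigr)+\frac{729\tau^2}{K^2}
\le\bigl(324K^{-\theta}+729K^{-2}\bigr)\beta\le\frac{2\beta}3 .
\]

(3) There are at most $2R^22^J\le K^{1/2+\theta}$ blocks. Assign the initial run of blocks to group $0$. Assign each other run of the first half, including the middle run, to the group of the step before it. Group $j$ then has at most $2R^22^j$ blocks. We claim that every block $i$ of group $j$ satisfies
\begin{equation}\label{eq:chebclaim}
q_{<i}v_i\le v(4^jy),\qquad q_{>i}\le q(Ky).
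\end{equation}

First let $y\ge1$. A step together with an adjacent run contributes at most $K^2(1+y)^{2-4R}\le q(Ky)$. In $q_{>i}$, pair each step with the run after it. There is at least one such pair, which gives the second bound. In $q_{<i}$, pair each step with the run before it. There is at least one pair if $j\ge1$. If $j=0$, the factor $v_i=v(y)$ is enough.

Now let $y\le1$, and bound the factors $q(y)$ of all blocks by $1$. The steps before $i$ contribute $U_j^{2R}$, some squared Chebyshev polynomials, which are at most $1$, and one squared partial product. The last factor is at most $1$ if $y\le4^{-j}$. In any case it is at most $16\cdot49^J\le(5/4)^{R/2}$. For $j\ge1$, Lemma~\ref{lem:cheb}(2) therefore gives
\[
q_{<i}\le(1+4^{j-1}y)^{-R/2}\le q(4^jy).
\]
For $j=0$ we have $q_{<i}\le1$, and $v_i=v(y)$ is again enough. The steps after $i$ include the entire second half, which contributes $U_J^{2R}$. The same argument gives $q_{>i}\le(1+Ky/4)^{-R/2}\le q(Ky)$. This proves \eqref{eq:chebclaim}.

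Applying \eqref{eq:chebclaim} to the first block gives $\prod_iq_i\le q_S$. It also gives $a_ia_i'\le(K/4^j)^{2+\theta}$ in group $j$, and the second half is symmetric. So the blocks contribute at most
\[
\frac{\beta}{\Gamma K^2}\cdot2\sum_j2R^22^j\Bigl(\frac K{4^j}\Bigr)^{2+\theta}\le5R^2K^{-\theta}\beta\le\frac\beta3
\]
to the first term of \eqref{eq:compose}. The single steps contribute at most a constant $C'$ that depends only on $K$. Take $\beta_{\rm ch}=\max\{K^2,3C'\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}
Take $\theta=\min\{\delta/7,1/16\}$. Constants in this proof depend only on $\theta$. Let $S\ge1$, let $S_i=S/K^i$, and let $i_*$ be the first index with $S_{i_*}\le1$. Put
\[
\beta_{\max}=K\beta_{\rm ch},\qquad k_i=\lfloor\beta_{\max}\nu(S_i)/\nu_0\rfloor\quad(0\le i<i_*).
\]
The intervals $[S_i/2,S_i]$ are disjoint, so \eqref{eq:nu} gives
\begin{equation}\label{eq:ki}
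\sum_ik_i\le6\beta_{\max}I(\infty)/\nu_0\le CD .
\end{equation}

For $0<\beta\le\beta_{\max}$ we define an $(S_i,\beta)$-block recursively. At $i=i_*$ use Base. For $i<i_*$ put $\beta'=\min\{\beta,\beta_{\max}/(1+k_i)\}$. Then $\beta'\nu(S_i)\le\nu_0$ and $\beta/\beta'\le1+k_i$. Use $\mathrm{Cheb}(S_i,\beta')$ if $\beta'\ge\beta_{\rm ch}$, and $\mathrm{Repeat}(S_i,\beta',0)$ otherwise. In both cases the sub-schedules have scale $S_{i+1}$ and noise level at most $\beta_{\max}$. So the recursion is well defined, and Lemma~\ref{lem:three} applies.

We claim that this block has cost at most
\[
C\rho\,\beta^{-3}\prod_{i\le l<i_*}K^{1/2+7\theta}(1+k_l)^3 .
\]
At $i=i_*$ this follows from Lemma~\ref{lem:three}(1). For the induction step, add up the inverse cubes of the noise levels of the sub-schedules. For Cheb, the sum is at most $K^{1/2+\theta}\Gamma^3\beta'^{-3}=K^{1/2+7\theta}\beta'^{-3}$. For Repeat, it is at most
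\[
\bigl(2\ell\Gamma^3+K\Gamma^3\ell^{-3}\bigr)\beta'^{-3}=3K^{1/4+6\theta}\beta'^{-3}\le K^{1/2+7\theta}\beta'^{-3}.
\]
Since $\beta'^{-3}\le(1+k_i)^3\beta^{-3}$, the claim follows.

Take $i=0$ and $\beta=1/(8\rho)$. Using \eqref{eq:ki}, $K^{i_*}\le KS$ and $1\le\rho\le D$, the cost is at most $e^{CD}S^{1/2+\delta}$. Both complexity bounds now follow from \eqref{eq:use}.

The schedule depends on $H$ only through the integers $k_i$. The number of nonnegative integer vectors that satisfy \eqref{eq:ki} is at most $2^{i_*+CD}$. Moreover $2^{i_*}\le2S^{1/(2J)}\le2S^\delta$ for large $J$. This gives the list. \qed

\subsection{Proof of Theorem~\ref{thm:law}: Upper Bound}\label{app:lawupper}
Take $\theta=1/16$, so that $K$ and $\nu_0$ are absolute constants. Let $\tau_0\in(0,1]$ be a parameter, let $\mu=\tau_0/(2K)$, and define $\gamma$ by $(2K)^\gamma=1+\mu/4$. Then $\gamma\ge\tau_0/C_1$ for an absolute constant $C_1$. Put
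\[
E(S)=\begin{cases}1&\text{if }2\rho\tau_0^2\le\nu_0,\\[2pt] \exp\bigl(6\mu\tau_0^2I(S)/\nu_0\bigr)&\text{otherwise,}\end{cases}
\qquad
F(S)=2K\Bigl(10\rho+\frac{512}{\mu\tau_0^2}\Bigr)S^{1-\gamma}E(S).
\]
We claim that for all $S\ge1/(2K)$ and $\beta>0$ there is an $(S,\beta)$-block of cost at most
\begin{equation}\label{eq:weakcost}
F(S)\,\bigl(1+\mu\tau_0^2/\beta\bigr).
\end{equation}
For $S\le1$ this follows from Lemma~\ref{lem:three}(1). For $S>1$ we use induction on $\lceil\log_2S\rceil$. Put
\[
\beta'=\min\{\beta,\ \tau_0^2,\ \nu_0/\nu(S)\},\qquad z=\mu\tau_0^2/\beta'\ge\mu,
\]
and use $\mathrm{Repeat}(S,\beta',\sqrt{\beta'})$. For large $K$ we have $2\ell\Gamma/K+\Gamma/\ell\le1/2$. By the induction hypothesis, the cost is at most
\[
KF(S_-)\Bigl(1+\frac z2\Bigr)
\le F(S)\,\frac{(1+\mu/4)(1+z/2)}{1+\sqrt{\beta'}/(2K)}\cdot\frac{E(S/2)}{E(S)}
\le F(S)\,\frac{1+z}{1+\sqrt{\beta'}/(2K)}\cdot\frac{E(S/2)}{E(S)} .
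\]
There are three cases.
\begin{itemize}
\item If $\beta'=\beta$, then $1+z$ is the factor allowed in \eqref{eq:weakcost}.
\item If $\beta'=\tau_0^2$, then $1+z=1+\mu$ cancels the denominator.
\item Otherwise $\beta'=\nu_0/\nu(S)<\tau_0^2$. By \eqref{eq:nu}, we then have $2\rho\tau_0^2>\nu_0$ and $1+z\le E(S)/E(S/2)$.
\end{itemize}
This proves the claim. With $S=1/\eps$ and $\beta=1/(8\rho)$, it gives
\[
T^*(\eps)\le C(\rho+\tau_0^{-3})(1+\rho\tau_0^3)\,\eps^{-1+\tau_0/C_1}E(\infty),\qquad \ln E(\infty)\le C_2\tau_0^3D,
\]
where $C_2$ is absolute.

If $\Lambda\le N$, take $\tau_0^2=\nu_0/(2\rho)$. Then $E\equiv1$ and $\alpha\le2/\rho$. If $\Lambda>N$, take $\tau_0^2=\min\{1,\Lambda/(2C_1C_2D)\}$. Then $E(\infty)\le\eps^{-\tau_0/(2C_1)}$ and $\alpha\le2\Lambda/D$. In both cases $\tau_0\ge\min\{1,\sqrt\alpha\}/C\ge\rho^{-1/2}/C$. So the prefactor is at most $C\rho^2$, and the bound follows. \qed

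\subsection{Proof of Theorem~\ref{thm:law}: Lower Bound}\label{app:lawlower}
We first describe a hard task, which is also used for Theorem~\ref{thm:subspace}. Let $\zeta\in(0,1/4]$ and put
\[
J=\Bigl\lfloor\log_2\frac1{16\eps}\Bigr\rfloor,\qquad q=2(1-2\zeta),\qquad \lambda_k=2^{-k},\qquad \pi_k=\frac{q^k}{\sum_{l=0}^Jq^l}\qquad(0\le k\le J).
\]
Note that $J+1\le2\Lambda$. Choose $J+1$ disjoint sets of $s$ coordinates, called \emph{levels}, each contained in a single row. Let $H$ be diagonal, equal to $\lambda_k$ on level $k$ and to $0$ elsewhere. Write $x_{t,k}$ for the part of $x_t$ on level $k$. Let $x_0$ be supported on the levels, with $\|x_{0,k}\|^2=\pi_k$. Let $\cF_t$ be the history before $P_t$ is drawn, including any private randomness, and put
\[
\Delta_{t,k}=\ln\bigl(\|x_{t+1,k}\|^2/\|x_{t,k}\|^2\bigr).
\]

\begin{lemma}\label{lem:potential}
Let $c_0\in(0,1]$. Suppose that for each $t$ there are a $\sigma$-field $\cG_t\supseteq\cF_t$ and a $\cG_t$-measurable $h_t\ge0$ with the following property. With probability at least $1-\eps$ given $\cF_t$, all $k$ satisfy
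\begin{equation}\label{eq:drift}
\EE[\Delta_{t,k}\mid\cG_t]\ge\begin{cases}c_0&\text{if }h_t\lambda_k\ge1,\\ -c_0\zeta h_t\lambda_k&\text{if }h_t\lambda_k<1.\end{cases}
\end{equation}
Then solving the task takes more than $\frac1{32}\eps^{-1+4\zeta}$ steps.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:drift} holds, and let $j$ be the first level with $h_t\lambda_j<1$. If there is none, all drifts are positive. Otherwise, the levels $k\ge j$ contribute at least
\[
-c_0\zeta q^j\sum_{l\ge0}(q/2)^l=-c_0q^j/2
\]
to $\sum_kq^k\EE[\Delta_{t,k}\mid\cG_t]$. If $j\ge1$, level $j-1$ contributes at least $c_0q^{j-1}\ge c_0q^j/2$. So the sum is always at least $-1/2$.

Let $V_t=\prod_k(\|x_{t,k}\|^2/\pi_k)^{\pi_k}$, so that $V_0=1$. Conditional Jensen's inequality gives
\[
\EE[V_{t+1}\mid\cF_t]\ge(1-\eps)\exp(-q^{-J}/2)\,V_t .
\]
If $T\le q^J$, then $T\le1/(16\eps)$, and so $\EE V_T\ge\frac{15}{16}e^{-1/2}>\frac12$. By the AM--GM inequality, $\cL(W_T)\ge\frac12\lambda_JV_T\ge8\eps V_T$. Hence the task is not solved. Finally, $q^J\ge2^{J(1-4\zeta)}\ge\frac1{32}\eps^{-1+4\zeta}$.
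\end{proof}

We prove the lower bound with $C=192$. If $192\sqrt\alpha\ge1$, it only asserts that one step is needed. So assume that $\zeta:=48\sqrt\alpha<1/4$. Put at most $\lceil(J+1)/N\rceil$ levels in each row, and take $s=\lfloor b/\lceil(J+1)/N\rceil\rfloor$. Then $s\ge r/(2\alpha)-1$. In particular, $s-2\ge r/(4\alpha)$ and $s\ge r+6$.

Take $\cG_t=\cF_t$ and fix a level $k$. Let $g\in\RR^b$ be the gradient of the row that contains it. By rotation invariance, $P_tP_t^\top g$ has the law of
\[
Xg+\|g\|\sqrt{X/r}\;\Pi z,
\]
where $X\sim\chi^2_r/r$, the vector $z$ is an independent standard Gaussian, and $\Pi$ projects onto $g^\perp$. The part of $g$ on level $k$ is $\lambda_kx_{t,k}$. So the $s-1$ directions of this level that are orthogonal to $x_{t,k}$ are also orthogonal to $g$. Writing $a=\eta_t\lambda_k$, we find that $e^{\Delta_{t,k}}$ has the law of
\[
(1-aX-w'z_0)^2+w^2(z_1^2+\dots+z_{s-1}^2).
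\]
Here the $z_i$ are independent standard Gaussians, and $w,w'$ are functions of $X$ with $0\le w'\le w$ and $w^2\ge a^2X/r$.

Lower the coefficient of $z_1^2$ to $w'^2$. For $A>0$ the function $\ln(\|\cdot\|^2+A)$ is subharmonic on $\RR^2$. Averaging over $(z_0,z_1)$ therefore gives
\[
\EE[\Delta_{t,k}\mid\cF_t]\ge\EE\ln\Psi,\qquad \Psi=(1-aX)^2+a^2XY,
\]
where $Y\sim\chi^2_{s-2}/r$ is independent of $X$. We bound the right side in two ways.

First, minimizing over $a$ shows that $\Psi\ge(1+X/Y)^{-1}$. Hence $\ln\Psi\ge(\Psi-1)/\Psi\ge-2|a|X(1+X/Y)$, and
\[
\EE\ln\Psi\ge-2|a|\Bigl(1+\frac{r+2}{s-4}\Bigr)\ge-4|a| .
\]
Second, concavity gives $\EE\ln(\chi_l^2/l)\ge\EE\ln\chi_1^2>-1.28$ for every $l$. If $|a|\ge12\sqrt\alpha$, it follows that
\[
\EE\ln\Psi\ge\ln\frac{a^2(s-2)}r-2.56\ge\ln36-2.56\ge1 .
\]
Thus \eqref{eq:drift} holds with $c_0=1$ and $h_t=|\eta_t|/(12\sqrt\alpha)$, and Lemma~\ref{lem:potential} completes the proof. \qed

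\subsection{Proof of Proposition~\ref{prop:explicit}}
Let $z=1+\mathrm i\sqrt\omega=|z|e^{\mathrm i\varphi}$. Then $\varphi\in[\pi/4,\pi/2)$ and $a=\pi/(2(\pi-\varphi))\in[2/3,1)$. Put
\[
\psi(y)=\ln\bigl((1-y)^2+\omega y^2\bigr)=2\ln|1-zy| .
\]
We have $\EE(P_tP_t^\top)^2=(1+\omega)I$. So on a row with Hessian $\lambda I_b$, a step $\eta$ multiplies the expected squared norm by exactly $e^{\psi(\eta\lambda)}$. Also $|y\psi'(y)|\le2/\sin\varphi\le3$ for all real $y$.

For $0<a<1$ and $|\arg w|<\pi$, the classical Mellin integral is
\[
\int_0^\infty\ln(1+wy)\,y^{-a-1}\,dy=\frac{\pi w^a}{a\sin\pi a}.
\]
Take $w=-z$. Then $w^a$ is purely imaginary, so $\int_0^\infty\psi(y)y^{-a-1}dy=0$. The function $\psi$ is negative on an initial interval and positive afterwards, so every tail of this integral is nonnegative. Moreover $\psi\ge0$ on $(-\infty,0]$. With $\mu=4\eps$, it follows that
\[
\int_0^1\psi\bigl(\eta\mu t^{-1/a}\bigr)\,dt\ge0\qquad\text{for all }\eta\in\RR .
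\]

Let $\lambda(t)=\min\{1,\mu t^{-1/a}\}$. Replacing $\mu t^{-1/a}$ by $\lambda(t)$ changes the integral by at most $3\mu^a/a\le5\mu^a$. The function $t\mapsto\psi(\eta\lambda(t))$ has total variation at most $3\Lambda$. Passing to the Riemann sum at the points $i/N$ thus costs at most $3\Lambda/N\le3\mu^a$. Hence
\[
\frac1N\sum_{i=1}^N\psi\bigl(\eta\lambda(i/N)\bigr)\ge-8\mu^a .
\]
Give row $i$ the Hessian $\lambda(i/N)I_b$ and the initial squared norm $1/N$. By Jensen's inequality, every schedule of length $T$ has $\EE\cL(W_T)\ge\frac\mu2e^{-8T\mu^a}$. This exceeds $\eps$ if $T\le\mu^{-a}/12$, and $\mu^{-a}/12\ge\eps^{-a}/48$. \qed

\subsection{Proof of Theorem~\ref{thm:subspace}}\label{app:subspace}
By enlarging $C$, we may assume that $\alpha'$ is below any fixed absolute constant. Use the task of Appendix~\ref{app:lawlower} with all levels in the first row and $s=\lfloor b/(J+1)\rfloor$. Then $(r+\Lambda)/s\le4\alpha'$. Let $\xi=C_3\sqrt{\alpha'}$ for a large absolute constant $C_3$, and let $\zeta=64\xi\le1/4$. We verify \eqref{eq:drift}. Condition on $\cF_t$ and drop the index $t$.

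\medskip\noindent\textbf{What the optimizer sees.}
Let $P_k\in\RR^{s\times r}$ consist of the rows of $P$ on level $k$. Put
\[
M_k=P_k^\top P_k,\qquad e_k=M_k^{-1/2}P_k^\top x_k/\|x_k\|,\qquad \gamma_k=\lambda_k\|x_k\| .
\]
The matrix $P_kM_k^{-1/2}$ is a uniformly random orthonormal frame, independent of $M_k$. So the $e_k$ are independent of each other and of all the $M_l$. Each is distributed as the first $r$ coordinates of a uniform unit vector in $\RR^s$. Its density on the unit ball is proportional to $(1-\|e\|^2)^p$, where $p=(s-r-2)/2$.

The restricted loss depends only on the first row $z$ of $Z$, and equals
\[
\cL(W)+y^\top z+\tfrac12z^\top\Bigl(\sum_k\lambda_kM_k\Bigr)z,\qquad y=\sum_k\gamma_kM_k^{1/2}e_k .
\]
Let $\cG$ be generated by $\cF_t$, $y$ and $M_0,\dots,M_J$. The chosen $z$ is $\cG$-measurable.

\medskip\noindent\textbf{A good event.}
Let $B_k=\|e_k\|/(1-\|e_k\|^2)$. Call the phase \emph{good} if, for every $k$, the eigenvalues of $M_k$ lie in $[s/(2r),2s/r]$ and $\EE[B_k^2\mid\cG]\le\xi^2$.

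The singular values of a standard Gaussian $s\times r$ matrix lie within $\sqrt r+\tau$ of $\sqrt s$ with probability at least $1-2e^{-\tau^2/2}$ \cite{ds}. Taking $\tau=\sqrt s/4$, the first condition fails for a given $k$ with probability at most $2\eps^3$.

For the second condition, $B_k^2=F+F^2$, where $F$ is a ratio of independent $\chi^2_r$ and $\chi^2_{s-r}$ variables. For integers $l$ with $2l<s-r$,
\[
(\EE F^l)^{1/l}\le\frac{r+2l}{s-r-2l}.
\]
Apply this at $l=\lceil3\Lambda\rceil$ and at $2l$. For large $C_3$ it gives $(\EE B_k^{2l})^{1/l}\le\xi^2/3$. By conditional Jensen's inequality and Markov's inequality, the second condition fails with probability at most $3^{-l}\le\eps^3$. So the phase is good with probability at least $1-3(J+1)\eps^3\ge1-\eps$.

\medskip\noindent\textbf{Levels with small gradients are hidden.}
Let $j$ maximize $\gamma_j$, and let $k\ne j$. Fix all the $M_l$, and let $f$ be smooth with compact support. Integrating by parts, first in $e_k$ and then in $e_j$, gives
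\begin{align*}
2(p+1)\,\EE[e_kf(y)]
&=\gamma_kM_k^{1/2}\,\EE\bigl[(1-\|e_k\|^2)\nabla f(y)\bigr]\\
&=2p\,\frac{\gamma_k}{\gamma_j}M_k^{1/2}M_j^{-1/2}\,\EE\Bigl[\frac{1-\|e_k\|^2}{1-\|e_j\|^2}\,e_j\,f(y)\Bigr].
\end{align*}
The boundary terms vanish because $p\ge1$. Since $f$ is arbitrary,
\[
\EE[e_k\mid\cG]=\frac p{p+1}\,\frac{\gamma_k}{\gamma_j}\,M_k^{1/2}M_j^{-1/2}\,\EE\Bigl[\frac{1-\|e_k\|^2}{1-\|e_j\|^2}\,e_j\Bigm|\cG\Bigr].
\]
In a good phase $\|M_k^{1/2}M_j^{-1/2}\|_{\rm op}\le2$, and therefore
\begin{equation}\label{eq:hidden}
\bigl\|\EE[e_k\mid\cG]\bigr\|\le2\xi\,\gamma_k/\gamma_j .
\end{equation}
This also holds for $k=j$, because $\|e_j\|\le B_j$.

\medskip\noindent\textbf{The drift.}
If $z=0$, then \eqref{eq:drift} holds with $h=0$. Otherwise put
\[
u_k=\frac{\|M_k^{1/2}z\|}{\|x_k\|},\qquad
a_k=\frac{\langle e_k,M_k^{1/2}z\rangle}{\|M_k^{1/2}z\|},\qquad
w_k=\frac{u_k}{\sqrt{1+u_k^2}},\qquad
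v_k=\frac{2u_k}{1+u_k^2}.
\]
The numbers $u_k,w_k,v_k$ are $\cG$-measurable, $v_k\le\min\{1,2w_k\}$, and $|a_k|\le\|e_k\|<1$. In particular, no level ever becomes zero. Using $\ln(1+x)\ge x/(1+x)$ twice,
\[
\Delta_k=\ln(1+2a_ku_k+u_k^2)=\ln(1+u_k^2)+\ln(1+a_kv_k)\ge w_k^2+a_kv_k-\frac{a_k^2v_k^2}{1-|a_k|}.
\]
The last fraction is at most $8B_k^2w_k^2$. In a good phase, \eqref{eq:hidden} thus gives
\[
\EE[\Delta_k\mid\cG]\ge\tfrac12w_k^2-4\xi\,w_k\,\gamma_k/\gamma_j .
\]
Let $h=\|z\|\sqrt{s/(2r)}/\gamma_j$. The eigenvalue bounds give $h\lambda_k\le u_k\gamma_k/\gamma_j\le2h\lambda_k$. Since $w_k\le u_k$, the drift is always at least $-8\xi h\lambda_k$. If $h\lambda_k\ge1$, then $u_k\ge1$, and the drift is at least $\frac14-4\xi\ge\frac18$. So \eqref{eq:drift} holds with $c_0=1/8$, and Lemma~\ref{lem:potential} completes the proof. \qed

\section{Related Works}\label{app:related}
\subsection{Long Steps with Exact and Noisy Gradients}
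For general smooth convex losses and exact gradients, the silver schedule \cite{silver} needs about $\eps^{-0.786}$ iterations. This exponent is optimal among predetermined schedules \cite{yl,jh}. Our construction Repeat borrows the silver idea of inserting a long step between two copies of a shorter schedule. Stepsize design under additive noise is studied in \cite{bai,gs}, and long steps under relative errors are examined in \cite{vg}.

The closest precursors of Theorem~\ref{thm:full} are the stability results for Chebyshev steps in \cite{lf,agz}. We are not aware of an earlier result that approaches the Chebyshev exponent by stepsizes alone while observing only a small random projection of each gradient. The averaging of logarithmic contraction factors in Proposition~\ref{prop:explicit} follows the potential-theoretic view of stepsizes in \cite{pz,arcsine}.

\subsection{Spectrum-Dependent Rates for Random Projections}
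Random-direction and sketch-and-project methods are known to benefit from a decaying Hessian spectrum \cite{mezo,yue,dr}. Theorem~\ref{thm:full} assumes no decay. It uses only that $d$ eigenvalues cannot crowd many scales at once. The expansion \eqref{eq:path} is a discrete relative of the Volterra equations that describe SGD on least squares \cite{paquette}.

\end{document}
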